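\documentclass[aps,twocolumn,amsmath,nofootinbib]{revtex4}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{geothm}{Geometrization Theorem}
\newtheorem*{unithm}{Universality Theorem}

\begin{document}

\title{Geometrization and the Universality of Generic Quantum Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The geometrization theorem of Laumann, Moessner, Scardicchio and Sondhi
says that almost all instances of quantum satisfiability (QSAT) on a
hypergraph have the same zero energy degeneracy. We show that the
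exceptional instances can be geometrized too, on a different hypergraph.
For every fixed $k\ge3$, a polynomial time algorithm converts any QSAT
instance with Gaussian rational coefficients into a simple $k$-uniform
hypergraph of bounded degree. The generic degeneracy of this hypergraph
is exactly the degeneracy of the instance times a positive integer, which
the algorithm also supplies. The graph property singled out by
geometrization is PSPACE-complete for every $k\ge3$, although it is easy
for $k=2$. It therefore has no efficiently checkable characterization
unless NP equals PSPACE. These results concern worst case hypergraphs with
generic projectors, not the random hypergraph ensemble.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Quantum satisfiability asks whether a sum of local projectors has a state
of zero energy. With a promise on the ground state energy, the problem is
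easy for two-qubit projectors and QMA$_1$-complete for projectors on three
or more qubits \cite{Bravyi,GN}. Without the promise it is PSPACE-complete
\cite{FL}. The proofs of hardness choose their projectors very carefully.
It is natural to ask how much of the difficulty lies in that choice, and
how much in the pattern of the interactions.

Laumann, Moessner, Scardicchio and Sondhi \cite{LMSS} made this question
precise. Their geometrization theorem states that almost every choice of
rank one projectors on a hypergraph $G$ gives the same zero energy
degeneracy $D(G)$. For $k=2$ they found that $D(G)>0$ exactly when no
component of $G$ has two independent loops, and they posed the problem of
finding the corresponding graph property for $k\ge3$. Bravyi, Moore and
Russell \cite{BMR} asked for the complexity of determining $D(G)$. Laumann
\emph{et al.} \cite{LLMSS} asked whether an easily checked property
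decides if $D(G)>0$, and whether a simple function computes $D(G)$.

Several partial answers are known. A generic instance has a satisfying
\emph{product} state precisely when its clauses can be matched to distinct
qubits \cite{LLMSS}. The degeneracy has been computed for certain trees
\cite{BMR}. The quantum local lemma \cite{AKS} and its Shearer refinement
\cite{SMLM} give sufficient conditions for satisfiability, and the latter
is tight when the local dimensions may be chosen large \cite{HLSZ}. Other
work bounds the threshold of the random ensemble \cite{BMR,AKS,Rav}. To our
knowledge, no hardness result was known for deciding whether $D(G)>0$.

In this work we extend geometrization from almost all instances to all
instances with Gaussian rational coefficients. Given such an instance $H$
and any $k\ge3$, we construct in polynomial time a $k$-uniform hypergraph
$G$ and a positive integer $C$ with $D(G)=C\dim\ker H$. Thus the
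information carried by finely tuned projectors can be moved into the
hypergraph. We also show that deciding whether $D(G)>0$ is PSPACE-complete
for every $k\ge3$. This settles the complexity question, and it answers
the question of \cite{LLMSS} in the negative unless complexity classes
collapse.

The obstacle is that a generic instance has no coincidences. Two clauses
never share a basis, and a transfer matrix never returns to the identity
around a loop. Our way around this is to use small subgraphs whose ground
spaces are rigid, so that all generic choices agree after a change of
basis. These subgraphs turn qubits into polynomial variables of bounded
degree. We then use them to impose linear relations whose generic
coefficients drop out.

Some ingredients are familiar. Using a clause to compute one qubit from
the others goes back to Bravyi's transfer matrix \cite{Bravyi,LMSS} and was
developed in \cite{ABGS,AGR}. Our intermediate problem is the top homology
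of a simplicial complex. Hardness of such problems is known for clique
complexes \cite{CK,Rudolph} and for Lie algebras \cite{AGRLie}, where the
coefficients are prescribed rather than generic. We prove the restricted
counting version that we need, using the standard tools of reversible
computation \cite{Bennett,LMT}, history states \cite{KSV} and barycentric
subdivision.

Section~\ref{sec:def} fixes notation and states the theorem. In
Sec.~\ref{sec:wires} we turn qubits into variables, and in
Sec.~\ref{sec:relations} we build the linear relations.
Section~\ref{sec:compute} shows that these relations can simulate any
computation in polynomial space. In Sec.~\ref{sec:kqsat} we assemble the
proof and draw consequences for complexity and for the promise gap.
Appendix~\ref{app:pad} makes the hypergraph simple and $k$-uniform.

\section{Definition of generic QSAT}
\label{sec:def}

Let $G$ be a hypergraph whose $N$ vertices are qubits. We allow edges of
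different sizes unless $G$ is called \emph{uniform}, and repeated edges
unless $G$ is called \emph{simple}. An instance assigns to each edge a
\emph{clause}, that is, a linear form $f=\bra{\phi}$ on the qubits of the
edge. A state satisfies the clause if its contraction with $f$ vanishes.
The satisfying states form the kernel of $H=\sum\ket{\phi}\bra{\phi}$. A
projector of higher rank is a repeated edge. As the input of an algorithm,
an instance is a list of qubits, edges and vectors $\phi$ with entries in
$\mathbb{Q}(i)$.

A statement holds \emph{generically} if it holds on a nonempty Zariski open
set of clauses. It then holds with probability 1 for Haar random
projectors.

\begin{geothm}[\cite{LMSS}]
For every hypergraph $G$, the degeneracy $\dim\ker H$ generically equals
its minimum $D(G)$ over all choices of clauses.
\end{geothm}

The reason is that $\ker H$ is the kernel of a matrix whose entries are
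linear in the clauses, and such a matrix generically has maximal rank. The
same holds if we restrict the states to a fixed subspace, and some clauses
may be zero. Hence any special choice of clauses bounds the generic
degeneracy from above. We call this \emph{specialization}.

\begin{unithm}
Fix $k\ge3$. There are a constant $\Delta_k$ and a polynomial time
algorithm with the following property. Given any QSAT instance $H$ with
coefficients in $\mathbb{Q}(i)$, the algorithm outputs a simple $k$-uniform
hypergraph $G$ of maximum degree at most $\Delta_k$ and an integer $C\ge1$
such that
\begin{equation}
\label{eq:main}
D(G)=C\,\dim\ker H .
\end{equation}
The same holds with $\dim\ker H$ replaced by any nonnegative integer
function of the input that has polynomially many bits and is computable in
polynomial space.
\end{unithm}

For a pair of variables $x=(x_0,x_1)$ we write $\CC[x]_n$ for the
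homogeneous polynomials of degree $n$. We use Serre duality on the
projective line in the form $H^1(\PP^1,\OO(-n-2))=\CC[x]_n^*$.
Multiplication by a polynomial acts on the right hand side by its
transpose.

\section{Wires}
\label{sec:wires}

\subsection{States are polynomials}

Consider a subgraph that meets the other edges in only one qubit, its
\emph{port}. Its ground space is a subspace $K\subset\CC^2\otimes Z$, where
$Z$ is the Hilbert space of its other qubits. We call it a \emph{wire of
capacity $n$} if there is an injective linear map
$\iota:\CC[x]_{n+1}\to Z$ with
\begin{equation}
\label{eq:wire}
K=\{\ket{0}\iota(x_0p)+\ket{1}\iota(x_1p):\ p\in\CC[x]_n\}.
\end{equation}
A change of basis on the port is a linear change of the variables, so the
definition does not depend on the basis. We give a port and its pair of
variables the same name.

\begin{lem}
\label{lem:poly}
Suppose an instance contains disjoint wires with ports $x_1,\dots,x_r$ and
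capacities $n_1,\dots,n_r$. Let $Y$ be the Hilbert space of the qubits
outside the wires. Then $\ker H$ is isomorphic to the space of polynomial
maps $\psi(x_1,\dots,x_r)\in Y$ that have degree $n_w$ in each $x_w$ and
satisfy every clause outside the wires identically, when port $w$ is put
in the state $x_w\in\CC^2$.
\end{lem}

\begin{proof}
By Eq.~(\ref{eq:wire}), the states that satisfy the wires correspond
bijectively to polynomial maps $\psi$ of the given degrees. Contract such a
state with a further clause $f$. The components of the result are the
images, under the tensor product of the maps $\iota$, of the polynomial
$f(x,\psi(x))$ multiplied by one coordinate of each port that $f$ does not
touch. They vanish exactly when $f(x,\psi(x))=0$.
\end{proof}

\subsection{Wires of every capacity exist}

\begin{lem}
\label{lem:wires}
For every $n\ge0$ there is a hypergraph with edges of size two and three,
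and no repeated edge of size three, that is generically a wire of capacity
$n$.
\end{lem}

\begin{proof}
Three generic clauses on one pair of qubits leave a single entangled
state. This is a wire of capacity 0.

To lower a capacity $n\ge1$ by one, join the port $x$ to a new qubit. By
Lemma~\ref{lem:poly} the solutions are $\psi(x)=p(x)\,Tx$, where $T$ is the
invertible transfer matrix of the new clause and $p\in\CC[x]_{n-1}$. This
has the form (\ref{eq:wire}), with the new injection sending $q\in\CC[x]_n$
to $(\iota\otimes1)(q\,Tx)$.

It remains to raise the capacity. Let $h$ be the port of a wire of capacity
$n$. Add qubits $s,y_1,y_2,y_3$ and the edges
\[
\{s,y_1\},\quad\{s,y_1,y_2\},\quad\{y_1,y_2,y_3\},\quad\{y_2,y_3,h\}.
\]
We claim that $s$ is the port of a wire of capacity $5n+1$.

The first three clauses have a family of product solutions
$\Phi(s)=s\otimes\Phi'(s)$. Here $\Phi'=g_1\otimes g_2\otimes g_3$, and
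$g_j(s)\in\CC^2$ has degree $j$. On this family the last clause reads
$h_0A(s)+h_1B(s)$, with $A$ and $B$ of degree 5. Generically:
\begin{enumerate}
\item[(a)] the entries of $\Phi'$ span $\CC[s]_6$, and the entries of
$s\otimes g_1$ span $\CC[s]_2$;
\item[(b)] $A$ and $B$ are coprime;
\item[(c)] the first three clauses have at most 8 independent solutions on
$s,y_1,y_2,y_3$.
\end{enumerate}
These conditions are open, so one example suffices. Take $\bra{10}-\bra{01}$
for the first clause and $\bra{110}-\bra{001}$ for the other three. Then
$g_j=(s_0^j,s_1^j)$ and $(A,B)=(s_1^5,-s_0^5)$, which gives (a) and (b).
The first three clauses equate the amplitudes of all bit strings with the
same weight $s+y_1+2y_2+3y_3\in\{0,\dots,7\}$, which gives (c).

By (a) and (c), the solutions of the first three clauses are the states
$\Lambda(\Phi)$, where $\Lambda\in\CC[s]_7^*$ acts on each entry. By
Lemma~\ref{lem:poly}, the full ground space consists of those
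$\Lambda\in\CC[h]_n\otimes\CC[s]_7^*$ that annihilate
$(h_0A+h_1B)\,\CC[s]_2$. By (b) there are exact sequences on $\PP^1$, for
$d=0,1$,
\begin{align*}
0\to\CC[h]_n\otimes\OO(d-9)&\to\CC[h]_{n+1}\otimes\OO(d-4)\\
&\to\OO(5n+1+d)\to0 .
\end{align*}
The first map multiplies by $h_0A+h_1B$, and the second evaluates at
$h=(B,-A)$. Since $H^0(\OO(d-4))=0$, the connecting maps
\[
\delta_d:\CC[s]_{5n+1+d}\to\CC[h]_n\otimes\CC[s]_{7-d}^*
\]
are injective. The image of $\delta_0$ is the ground space, and
$\delta_1(s_jp)=s_j\delta_0(p)$. The $\ket{j}$ component of the state
$\delta_0(p)(\Phi)$ on the qubit $s$ is therefore $\delta_1(s_jp)(\Phi')$.
The map $q\mapsto\delta_1(q)(\Phi')$ is injective by (a), so it serves as
$\iota$ in Eq.~(\ref{eq:wire}).
\end{proof}

\section{Linear relations}
\label{sec:relations}

Fix wires with ports $x_1,\dots,x_r$, and let $R=\CC[x_1,\dots,x_r]$ be
graded by $\ZZ^r$. We identify a set $V$ of ports with its indicator
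vector. Thus $R_V$ is the space of multilinear forms in those ports, of
dimension $2^{|V|}$. The shifted module $R(-v)$ has
$R(-v)_n=R_{n-v}$.

A \emph{gadget} is a subgraph that meets the other edges only in these
ports. It may contain wires of its own. Consider its polynomial solutions,
as in Lemma~\ref{lem:poly}, with the degrees on its own wires fixed at
their capacities and the degrees in $x_1,\dots,x_r$ left free. They form a
graded $R$-module, the \emph{solution module}. It is the kernel of a
homogeneous map between free modules.

\subsection{A single relation}

\begin{lem}
\label{lem:relation}
Let $V_1,\dots,V_\ell$, with $\ell\ge2$, be disjoint sets of at least two
ports each. There are a gadget attached to these ports and a vector
$d\in\ZZ_{\ge0}^r$ supported on them, such that the solution module is
generically isomorphic to the kernel of the multiplication map
\begin{equation}
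\label{eq:relation}
\bigoplus_{a=1}^{\ell}R_{V_a}\otimes_\CC R(-V_a-d)\longrightarrow R(-d).
\end{equation}
The gadget has edges of size two and three, with no repeated edge of size
three. Its shape and the entries of $d$ depend only on the sizes $|V_a|$.
\end{lem}

\begin{proof}
Put $m=\sum_a2^{|V_a|-1}\ge4$ and $e=4m-2$. Take a new wire with port $t$,
whose capacity we fix in Step 3, and let $S=R[t_0,t_1]$.

A \emph{gate} is an edge made of a port (the control), an input qubit and
a new output qubit. For each $a$ we build $2^{|V_a|-1}$ \emph{chains} of
gates, in which each output is the next input. The first input is a fixed
port of $V_a$. The controls are the other ports of $V_a$, once each,
followed by $t$, repeated $e$ times. Number the chains $j=1,\dots,m$, and
let $p_j$ be the last output of chain $j$.

The \emph{hub} consists of a new qubit $u$, the edges $\{p_j,u,z_j\}$ with
new qubits $z_j$, and $m-3$ edges joining $u$ to further new qubits. Apart
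from the $p_j$, it has $2m-2$ qubits.

\emph{Step 1: the chains.} The clause of a gate with control $c$, input $y$
and output $o$ can be written as $\det(o,b(c,y))$, where
$b:\CC^2\times\CC^2\to\CC^2$ is bilinear. Composing the maps $b$ assigns a
vector $g\in S^2$ to each output. Its two entries are generically coprime,
since they are for $b(c,y)=(c_0y_0,c_1y_1)$. So the clause forces a
polynomial solution to have the tensor factor $g$ on that output. Every
solution is the product of all these factors with a polynomial solution
$\psi'$ of the hub.

Let $(\alpha_j,\beta_j)$ be the vector on chain $j$ just before the gates
controlled by $t$. As $j$ runs over the chains of $V_a$, the forms
$\alpha_j,\beta_j$ are generically a basis of $R_{V_a}$. Indeed, the maps
$b(c,y)=c_0y$ and $b(c,y)=c_1y$, used in all combinations, give the
monomial basis.

A generic tensor on three qubits is a sum of two products. In a suitable
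basis for $z=z_j$, the clause on $\{p_j,u,z_j\}$ therefore becomes
\[
P_j\,l_j(u)\,z_0+P_j'\,l_j'(u)\,z_1,\qquad
\begin{pmatrix}P_j\\P_j'\end{pmatrix}
=M_j(t)\begin{pmatrix}\alpha_j\\\beta_j\end{pmatrix}.
\]
Here $l_j,l'_j$ are generic linear forms, and $M_j$ is a constant matrix
times a product of $e$ generic $2\times2$ matrices linear in $t$.

A generic $2\times2$ matrix $M(t)$ of degree $e$ is such a product. This is
standard \cite{GLR}, and the argument is short. The determinant has $2e$
distinct roots. The kernels at these roots cannot all be one line, since
$M$ would then vanish identically on that line. Choose two roots with
different kernels. In a basis taken from these kernels, each column of $M$
has a linear factor. Divide these out and repeat.

We may thus take the $M_j$ to be generic matrices of degree $e$. Relabel
the $2m$ pairs $(P_j,l_j)$ and $(P'_j,l'_j)$ as $(P_i,l_i)$, and write
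$\bar\imath$ for the partner of $i$. Then the following hold.
\begin{enumerate}
\item[(i)] The $l_i$ are pairwise independent and the $P_i$ are pairwise
coprime.
\item[(ii)] The common zeros of the $P_i$ in
$X=\PP^1\times\operatorname{Spec}R$ have codimension at least 4.
\item[(iii)] The $4m$ entries of the $M_j$ span $\CC[t]_e$. The one linear
relation among them is $\sum_j\tr(E_jM_j)=0$, with every $E_j$ invertible.
\end{enumerate}
For (i), the $P_i$ are independent generic members of linear systems that
have no fixed factor, because $t_0^e\alpha_j$ and $t_1^e\beta_j$ are
coprime. For (ii), at most one $M_j(t)$ is singular at any point of
$\PP^1$. A common zero therefore has $\alpha_j=\beta_j=0$ on all chains but
at most one, and hence on chains of two different sets $V_a$. These are two
conditions of codimension 2 in disjoint variables. Finally, (iii) holds
because $\dim\CC[t]_e=4m-1$.

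\emph{Step 2: the hub.} Over the fraction field $\mathbb{F}$ of $S$, the
hub is a star of two-qubit clauses with invertible transfer matrices. A
change of basis on its leaves makes every clause a singlet, so its solution
space is a symmetric subspace, as for the trees of \cite{LMSS}. Let
$\Phi(u)$ be the product solution with center $u$. The solutions over
$\mathbb{F}$ are then
\[
\psi'=\Lambda(\Phi),\qquad\Lambda\in\mathbb{F}\otimes\CC[u]_{2m-2}^* .
\]
After a constant change of basis, the entries of $\Phi$ are
$\pm\mu(u)\prod_{i\in\sigma}P_i\,l_i(u)$. Here $\mu$ runs over the
monomials of degree $m-2$, and $\sigma$ contains one index from each pair
of partners.

We must decide when $\psi'$ is a polynomial, that is, when it is regular at
every irreducible $\mathfrak p\in S$. We use repeatedly that the multiples
of two independent linear forms span all forms of any positive degree. If
$\mathfrak p$ divides no $P_i$, the condition is that $\Lambda$ be regular
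at $\mathfrak p$. Otherwise $\mathfrak p$ divides exactly one $P_i$. The
condition is then that $\Lambda$ be regular on the multiples of
$l_{\bar\imath}$, and that $P_i\Lambda$ be regular on the multiples of
$l_i$. Let $\eta_i$ be evaluation at the zero of $l_{\bar\imath}$. The
condition says that $\Lambda$ is a regular functional plus a regular
multiple of $\eta_i/P_i$.

Any $2m-1$ of the $\eta_i$ form a basis of $\CC[u]^*_{2m-2}$, so we can
scale them to have $\sum_i\eta_i=0$. The map
$(q_i)\mapsto\sum_iq_i\eta_i/P_i$ then embeds
\[
Q=S^{2m}/S\cdot(P_1,\dots,P_{2m})
\]
in $\mathbb{F}\otimes\CC[u]^*_{2m-2}$. By the last paragraph, $\psi'$ is
regular at $\mathfrak p$ exactly when $\Lambda\in Q_{\mathfrak p}$. The
polynomial solutions of the hub are therefore
$\bigcap_{\mathfrak p}Q_{\mathfrak p}$.

\emph{Step 3: the wire $t$.} Let $\gamma$ be the total degree in $t$ of all
the factors $g$. Give $t$ the capacity $\gamma+me-e-2$, which is positive.
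Since $\Phi$ has degree $me$ in $t$, this fixes the degree of $\Lambda$ in
$t$ to be $-e-2$.

Let $\mathcal{Q}$ be the sheaf of $Q$ on $X$. It is locally free away from
the common zeros of the $P_i$. At those points it has projective dimension
1, and hence depth at least 2 by (ii). So $\mathcal{Q}$ is reflexive, and a
rational section that is regular in codimension 1 is regular everywhere
\cite{Hartshorne}. The allowed $\Lambda$ are thus
$H^0(X,\mathcal{Q}(-e-2))$. The exact sequence
\[
0\to\OO(-e-2)\to\OO(-2)^{2m}\to\mathcal{Q}(-e-2)\to0
\]
identifies this $R$-module with the kernel of the first map on $H^1$, which
is
\begin{equation}
\label{eq:xi}
\{\xi\in R\otimes\CC[t]_e^*:\ \xi(P_i)=0\text{ for all }i\}.
\end{equation}
The identification preserves the degrees in $x$.

By (iii), giving $\xi$ amounts to giving $2\times2$ matrices $W_j=\xi(M_j)$
over $R$ with $\sum_j\tr(E_jW_j)=0$. The conditions in Eq.~(\ref{eq:xi})
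say that $W_j(\alpha_j,\beta_j)^T=0$. By coprimality,
$W_j=w_j\,(\beta_j,-\alpha_j)$ for a column $w_j\in R^2$. Since $E_j$ is
invertible, we may use the coordinates $(q_j',-q_j)^T=E_jw_j$. The one
remaining condition is
\[
\sum_j(\alpha_jq_j+\beta_jq_j')=0 .
\]
The $\alpha_j,\beta_j$ form bases of the spaces $R_{V_a}$, so this is the
kernel of (\ref{eq:relation}). The shift $d$ is the total degree in $x$ of
$\Phi$ and of the factors $g$.
\end{proof}

\subsection{Line sums are geometric}

A \emph{line sum system} consists of sites $i$, disjoint finite sets $A_i$
of labels, and a list of forbidden partial assignments, called
\emph{rules}. An assignment is \emph{legal} if it contains no rule. A
\emph{solution} is a function $c:\prod_iA_i\to\CC$ that vanishes on illegal
assignments and has zero sum along every line:
\[
\sum_{a\in A_i}c(\mu\cup a)=0
\]
for each site $i$ and each assignment $\mu$ of the other sites. We write
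$z$ for the dimension of the space of solutions.

The system is \emph{pairwise} if every rule is a pair of labels at distinct
sites, and every site has at least two labels. A family of systems is
\emph{bounded} if the number of labels at a site, and the number of rules
containing a label, are at most a constant.

\begin{prop}
\label{prop:geometric}
From a system in a bounded pairwise family one can construct, in polynomial
time, a hypergraph $G_0$ and an integer $r$ with $D(G_0)=2^rz$. The
hypergraph has bounded degree, edges of size two and three, and no repeated
edge of size three.
\end{prop}

\begin{proof}
Take one wire for each rule and two for each label, $r$ wires in all. Let
$V_a$ consist of the two ports of the label $a$ and the ports of the rules
containing $a$. At any one site the sets $V_a$ are disjoint. For each site
$i$, attach the gadget of Lemma~\ref{lem:relation} for these sets, and let
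$d_i$ be its shift. Give the $r$ wires the capacities
$n=\mathbf{1}+\sum_id_i$, where $\mathbf{1}=(1,\dots,1)$. Each port meets
at most two gadgets, so all gadgets and wires have bounded size.

Write the solution module of gadget $i$ as
$\mathcal{N}_i=\ker(F_i\to F_i')$, with $F_i$ and $F_i'$ free. By
Lemma~\ref{lem:poly}, $\ker H$ is the degree $n$ part of the joint kernel
of these maps on $\bigotimes_iF_i$, the product being over $R$. Let
$F\to F'$ be the map of free modules that collects all the conditions
except the first, on $F=\bigotimes_{i\ne1}F_i$. Free modules are flat, so
the joint kernel is
\[
\ker(\mathcal{N}_1\otimes_RF\to\mathcal{N}_1\otimes_RF').
\]
It depends on the first gadget only through the isomorphism class of
$\mathcal{N}_1$. We may therefore replace the maps $F_i\to F_i'$, one at a
time, by the maps (\ref{eq:relation}).

For a full or partial assignment $\mu$, put
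\[
U_\mu=\Big(\bigotimes_{a\in\mu}R_{V_a}\Big)\otimes
R_{\mathbf{1}-\sum_{a\in\mu}V_a}.
\]
After the replacement, a solution of degree $n$ is a family
$c(\lambda)\in U_\lambda$ indexed by the full assignments. For each site
$i$ and each assignment $\mu$ of the other sites, the images of the
$c(\mu\cup a)$ in $U_\mu$ under multiplication must sum to zero.

If $\mu$ contains a rule, the wire of that rule has degree $-1$ in the last
factor, and $U_\mu=0$. Otherwise the sets $V_a$ with $a\in\mu$ are
disjoint, and multiplication identifies $U_\mu$ with $R_{\mathbf{1}}$.
Under these identifications the maps $U_{\mu\cup a}\to U_\mu$ are the
identity whenever $\mu\cup a$ is legal. So $\ker H$ is the space of
solutions of the line sum system with values in $R_{\mathbf{1}}$, and
$\dim R_{\mathbf{1}}=2^r$.
\end{proof}

\section{Line sums compute}
\label{sec:compute}

\begin{prop}
\label{prop:compute}
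Let $F$ be a nonnegative integer function on strings that has polynomially
many bits and is computable in polynomial space. From a string $\omega$ one
can construct, in polynomial time, a pairwise line sum system with
$z=2F(\omega)$. These systems form a bounded family.
\end{prop}

The proof occupies the next three subsections.

\subsection{A reversible circuit}

Choose a polynomially large $n$ with $F(\omega)\le2^n$. Take a
deterministic machine that runs in polynomial space, keeps $\omega$ and an
integer $0\le y<2^n$ on a read-only tape, and accepts exactly when
$y<F(\omega)$. Join each non-halting configuration to its successor. The
component of a starting configuration is a tree with one halting
configuration.

Following \cite{LMT}, order the edges at each vertex cyclically. Let
$\sigma$ send a directed edge entering a vertex to the next edge leaving
it. This is a permutation of the directed edges, and it tours each tree in
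a single cycle. Both $\sigma$ and $\sigma^{-1}$ are computable in
polynomial time. Encode directed edges as bit strings of a fixed length,
extend $\sigma$ by the identity, and let $T$ be the number of these
strings.

Add a counter $\tau$ modulo $2T$. Let $\pi$ apply $\sigma$ if $0\le\tau<T$
and $\sigma^{-1}$ otherwise, and then increment $\tau$. Every orbit of
$\pi$ has length $2T$. Call a state \emph{bad} if its edge meets a
rejecting configuration, or if $\tau=0$ and its edge is not the first step
from a starting configuration. The orbits with no bad state correspond to
the accepted $y$, so there are $F(\omega)$ of them.

By Bennett's construction \cite{Bennett}, $\pi$ is computed by a polynomial
size circuit of reversible three-bit gates, with ancillas that start and
end at zero. A \emph{check} requires a given output of a given gate to be
zero. At the start of the circuit we check every ancilla, using identity
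gates. We also compute whether the state is bad, check the result, and
uncompute it. Adding identity gates, we may assume that every bit is acted
on at least twice. The permutation computed by this circuit has exactly
$F(\omega)$ orbits on which all checks pass, and each has even length.

\subsection{The history state}

Give each gate a \emph{block} of six sites, three inputs followed by three
outputs. Arrange all $L$ sites on a ring in the order of the gates. Link
each input site to the output site of the preceding gate on the same bit,
in cyclic order. Call two blocks \emph{adjacent} if they are consecutive or
linked.

Each site has five labels. Four are \emph{values}, each consisting of a
\emph{phase} in $\{0,1\}$ and a \emph{bit}. The fifth is $\ast$. Because
the line sums vanish, a solution $c$ is determined by its restriction
$\psi$ to assignments of values, and before any rule is imposed $\psi$ is
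arbitrary. A rule made of values makes $\psi$ vanish on that pattern. A
rule with one $\ast$, at site $i$, makes the sum of $\psi$ over the values
at $i$ vanish whenever the rest of the pattern is present.

There is a \emph{wall} between sites $i$ and $i+1$ if their phases differ.
Between sites $L$ and $1$ there is a wall if the phases agree. The number
of walls is odd.

Each site $i$ has a forward bit $b_i^+$ and a backward bit $b_i^-$,
computed from other sites. At an input site, $b_i^+$ is the bit of the
linked site, and $b_i^-$ is obtained by applying the inverse gate to the
outputs of the block. At an output site, $b_i^+$ is obtained by applying
the gate to the inputs of the block, and $b_i^-$ is the bit of the linked
site. The rules express the following conditions.
\begin{enumerate}
\item No site has walls on both sides.
\item A site just before a wall has bit $b_i^+$. A site just after a wall
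has bit $b_i^-$.
\item If site $i$ has a wall on exactly one side, then the sum of $\psi$
over the values at $i$ vanishes.
\item Every checked site has bit zero.
\end{enumerate}
The hypothesis of condition 3 involves only the phases at $i\pm1$, so it
does define rules with a $\ast$ at $i$. Each rule lies within two adjacent
blocks, and each block is adjacent to at most eight others.

Suppose $\psi(\lambda)\ne0$, and let $\lambda$ have a wall just before site
$i$. By condition 2, at most one other value at $i$ is legal, namely the
one with the opposite phase and bit $b_i^+$. Call the resulting assignment
$\lambda'$. It has the wall advanced by one site. Condition 3 gives
$\psi(\lambda')=-\psi(\lambda)$. In the same way a wall can be moved back.
If $\lambda$ had several walls, we could advance one of them until
condition 1 failed. So the support of $\psi$ is a union of cycles of legal
one-wall assignments under the advance of the wall, and $\psi$ alternates
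in sign along each cycle.

Conversely, the length of such a cycle is a multiple of $2L$, and the
alternating function on it satisfies all four conditions. Hence $z$ is the
number of legal cycles.

Along a legal cycle every bit is written by the forward rule. The cycle
therefore records a periodic run of the repeated circuit, and by condition
4 all checks pass. Conversely, record such a run by overwriting the sites
in order. When site $i$ is about to be overwritten, every other site has
been written exactly once since $i$ was. Its old bit is thus $b_i^-$, and
all the recorded assignments are legal. Each pass through the circuit flips
all the phases, so an orbit of even length gives two cycles. We conclude
that $z=2F(\omega)$.

\subsection{Pairs suffice}

We now subdivide each block barycentrically. Replace a block $B$ by six
sites $(B,j)$, $j=1,\dots,6$. The labels of $(B,j)$ are the assignments of
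old labels to exactly $j$ sites of $B$. Forbid a pair of labels at $(B,j)$
and $(B,j+1)$ if the second does not extend the first. For adjacent blocks
$B$ and $B'$, forbid a pair of labels at $(B,6)$ and $(B',6)$ if their
union contains an old rule. The new system is pairwise and bounded.

A legal new assignment is a legal old assignment $\lambda$ together with an
ordering $\rho_B$ of each block. For $j<6$, the line through it at $(B,j)$
contains exactly one other legal assignment, obtained by exchanging the
$j$th and $(j+1)$st sites of the ordering. These line sums vanish precisely
for the functions
\[
c(\lambda)\prod_B\operatorname{sgn}(\rho_B).
\]
The line sum at $(B,6)$ is then, up to sign, the old line sum of $c$ at the
last site of $\rho_B$. Every old line arises in this way. So $z$ is
unchanged, and Proposition~\ref{prop:compute} is proved. \qed

\section{$k$-QSAT}
\label{sec:kqsat}

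\subsection{Every instance is geometrized}

The following lemma, proved in Appendix~\ref{app:pad}, lets us enlarge
edges while keeping track of the degeneracy.

\begin{lem}
\label{lem:pad}
For every $k\ge3$ there are a simple $k$-uniform hypergraph $\Gamma$, a
vertex $y$ of $\Gamma$ and an integer $\kappa\ge1$ with the following
property. Let $G'$ be obtained from any hypergraph $G$ by adding a disjoint
copy of $\Gamma$ and inserting $y$ into one edge of $G$. Then
$D(G')=\kappa D(G)$.
\end{lem}

\begin{proof}[Proof of the Universality Theorem]
Let $F$ be a function as in the last sentence of the theorem.
Propositions~\ref{prop:compute} and \ref{prop:geometric} give a hypergraph
$G_0$ with $D(G_0)=2^{r+1}F$. Use Lemma~\ref{lem:pad} to enlarge every edge
of $G_0$ to size $k$, with a new copy of $\Gamma$ for each inserted vertex.
Only edges of size two were repeated, and each of these receives a new
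vertex. So the resulting hypergraph $G$ is simple and $k$-uniform, and its
degree is bounded in terms of $k$. If $p$ copies were used, then
$D(G)=CF$ with $C=2^{r+1}\kappa^p$.

It remains to note that $\dim\ker H$ is such a function. It is at most
$2^N$. It is determined by the rank of an exponentially large matrix whose
entries are computable in polynomial time. Matrix rank is computable in
uniform NC$^2$ \cite{Mulmuley}, and hence in space polylogarithmic in the
size of the matrix \cite{Borodin}.
\end{proof}

\subsection{The graph property is PSPACE-complete}

\begin{thm}
\label{thm:pspace}
For every fixed $k\ge3$, deciding whether a simple $k$-uniform hypergraph
has $D(G)>0$ is PSPACE-complete under polynomial time many-one reductions.
This remains true for maximum degree at most $\Delta_k$.
\end{thm}

\begin{proof}
For hardness, apply the Universality Theorem to the indicator function of a
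PSPACE-complete language.

For membership, consider a largest minor of the constraint matrix that is
not identically zero. It is a polynomial of degree at most $2^N$ in the
coefficients of the clauses. It is therefore nonzero for some choice of
coefficients in $\{0,\dots,2^N\}$. We can run through all these choices in
polynomial space and compute each degeneracy as above. The minimum is
$D(G)$.
\end{proof}

Together with the loop criterion of \cite{LMSS} for $k=2$, this determines
the complexity of the graph property for every $k\ge2$. For $k\ge3$, neither
generic satisfiability nor generic unsatisfiability has polynomial size
certificates that can be checked in polynomial time, unless
NP${}={}$PSPACE. By contrast, generic product satisfiability is a matching
problem for every $k$ \cite{LLMSS}.

\subsection{Breaking the promise}

One might hope that generic projectors automatically keep the promise of an
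inverse polynomial ground state energy $E_0$ in the unsatisfiable case.
This is unlikely to hold on all hypergraphs. Below, QMA/poly denotes QMA
with polynomial classical advice.

\begin{cor}
Assume that PSPACE is not contained in QMA/poly. Then for every $k\ge3$ and
every positive polynomial $p$ there are infinitely many simple $k$-uniform
hypergraphs with $D(G)=0$ on which independent Haar random rank one
projectors give
\[
\Pr[E_0\ge1/p(N)]<1/p(N).
\]
\end{cor}

\begin{proof}
Suppose there are only finitely many. For large $N$, draw
$\lceil p(N)(N^k+1)\rceil$ independent tables, each assigning a Haar random
projector to every $k$-subset of $N$ qubits. There are at most $2^{N^k}$
hypergraphs. By a union bound, some list of tables gives every hypergraph
with $D(G)=0$ an energy of at least $1/p(N)$ in at least one table. Round
this list to polynomially many bits and use it as advice.

If $D(G)>0$, every table has $E_0=0$. If $D(G)=0$, some rounded table has
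$E_0\ge1/(2p(N))$. Running the QMA verifier for local Hamiltonians
\cite{KSV} on all the tables separates the two cases. By
Theorem~\ref{thm:pspace}, PSPACE is then contained in QMA/poly.
\end{proof}

\section{Conclusions and Outlook}
\label{sec:conclusion}

Geometrization removes the projectors from the statement of quantum
satisfiability. We have shown that for $k\ge3$ it removes none of the
difficulty of the exact problem. Up to a known factor, the degeneracy of
every instance with Gaussian rational coefficients is the generic
degeneracy of a hypergraph of bounded degree that can be written down in
polynomial time.

The construction has limits. It reproduces the degeneracy but not the
excitation spectrum, so it does not decide whether generic QSAT is
QMA$_1$-hard on hypergraphs that keep the promise. The bound $\Delta_k$ is
very large, and the smallest degree at which hardness appears is unknown.
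Finally, our hypergraphs are highly structured. We have not moved the
bounds on the SAT-UNSAT transition of the random ensemble, where a simple
criterion may still hold with high probability. Theorem~\ref{thm:pspace}
shows that an efficient criterion of this kind cannot be correct on all
hypergraphs unless P${}={}$PSPACE.

\appendix

\section{Padding}
\label{app:pad}

We prove Lemma~\ref{lem:pad}. The one outside result about QSAT that we
need is Theorem~1 of \cite{LLMSS}: if the clauses of a hypergraph can be
matched to distinct qubits that they contain, then every instance on it has
a satisfying product state.

\begin{proof}
We first build a simple $k$-uniform hypergraph $\Gamma_0$ that has such a
matching and carries a classical formula forcing $y=1$. Start from the unit
clause $(y)$, matched to $y$. Replace every clause $C$ by $C\vee v$ and
$C\vee\neg v$, with a new variable $v$ for each $C$. The first new clause
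inherits the match of $C$, and the second is matched to $v$. After $k-1$
rounds all clauses have size $k$.

Perform one last round as follows. Let $\mu$ be the literal of $C$ whose
variable is matched to $C$, and let $\nu$ be another literal of $C$.
Replace $C$ by
\[
(C\setminus\nu)\vee v\quad\text{and}\quad(C\setminus\mu)\vee\neg v ,
\]
matched in the same way. Each pair of new clauses implies its parent, so
the final formula forces $y=1$. Its clauses have distinct sets of $k$
variables, and these are the edges of $\Gamma_0$.

Let $K\subset\CC^2\otimes Z$ be the generic ground space of $\Gamma_0$,
with port $y$. Shrink $Z$ to the sum of the images of the two maps
$\bra{0},\bra{1}:K\to Z$. Kronecker's canonical form for matrix pencils
\cite{Gantmacher} splits the pair $(K,Z)$ into a direct sum of three kinds
of parts:
\begin{enumerate}
\item[(a)] blocks on which every linear combination of the two maps has a
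kernel;
\item[(b)] a regular part, on which some linear combination is an
isomorphism;
\item[(c)] wires, of the form (\ref{eq:wire}).
\end{enumerate}
By specialization to the classical formula, no state of $K$ has $y$ in the
state $\ket{0}$. So there are no blocks of type (a). There is a product
state in $K$, so some linear combination of the two maps has a kernel. This
cannot happen on a wire, and hence the regular part is nonzero.

Let $T=2^{|\Gamma_0|}$, where $|\Gamma_0|$ is the number of vertices. This
exceeds the capacity of every wire in (c). Form $\Gamma$ by attaching $T$
new edges to $\Gamma_0$. Each consists of $y$, a new qubit, and the ports
of $k-2$ new copies of $\Gamma_0$. The ground space of $\Gamma$ is a direct
sum over the parts of $K$.

The wires contribute nothing. To see this, specialize the new copies to the
classical formula. Specialize each new clause to $\bra{1}^{\otimes(k-2)}$
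on the ports of its copies, times a singlet on $y$ and the new qubit. By
Lemma~\ref{lem:poly}, a solution on a wire is then a polynomial with the
tensor factor $y^{\otimes T}$. Its degree is less than $T$, so it is zero.

In a suitable basis for $y$, the regular part is
$\{\ket{0}w+\ket{1}Jw\}$ for a linear operator $J$. A clause
$\bra{0}f_0+\bra{1}f_1$ containing $y$ imposes
\begin{equation}
\label{eq:regular}
(1\otimes f_0+J\otimes f_1)\,w=0
\end{equation}
on the enlarged vector $w$. This condition is invariant under $J\otimes1$,
and so are the clauses that do not contain $y$. The ground space of
$\Gamma$ therefore has the same form,
$\{\ket{0}w+\ket{1}Jw:w\in W\}$, for some space $W$ and some operator that
we again call $J$. It is nonzero. Indeed, take an eigenvector of the
original $J$ and product solutions on the new copies, and choose each new
qubit to satisfy its clause. Put $\kappa=\dim W=D(\Gamma)$.

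Now consider $G'$, with generic clauses on $\Gamma$. Its solutions are the
vectors $w\in W\otimes(\CC^2)^{\otimes N}$ that satisfy
Eq.~(\ref{eq:regular}) for the enlarged edge, together with the other
clauses of $G$. Specializing to $f_1=0$ gives $D(G')\le\kappa D(G)$.

If $J$ is diagonalizable, this space is a direct sum of the ground spaces
of $\kappa$ instances on $G$, so its dimension is at least $\kappa D(G)$.
Every $J$ is a limit of diagonalizable operators, and the dimension of a
kernel cannot drop in a limit. Hence $D(G')\ge\kappa D(G)$.
\end{proof}

\end{document}
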